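# Comparing Approximate Moment Condition Models by Their Sensitivity Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity plot shows the optimal bias-aware confidence interval (CI) as a function of a bound on misspecification. We ask whether a set of moment conditions with narrower plots is better for every decision problem. Under ellipsoidal bounds it is: narrower plots are equivalent to a worst-case version of Blackwell dominance. Consequently, the plots determine every minimax quantity, and the path of optimally weighted GMM estimates is sufficient for worst-case decisions. Ellipsoids are the only shapes for which the equivalence holds. Under $\ell_{p_1}$ and $\ell_{p_2}$ bounds on $d$ sources of misspecification, the factor by which the second bound must be inflated to restore dominance has worst-case order $d^{|1/2-1/p_1|+|1/2-1/p_2|}$, and no constant-factor advantage in sample size reduces this order.

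## 1 Introduction

A researcher can often choose among several sets of moment conditions for the same parameter, and seldom believes any of them exactly. If they were all correct, the comparison would be easy. In the normal limit, moments that give smaller standard errors for every target are better for every purpose, because they can be used to simulate the other moments (Hansen and Torgersen, 1974). This paper asks what takes the place of the standard error when the moments may be misspecified.

We work in the framework of Armstrong and Kolesár (2021, AK hereafter), where the error in the moments lies in a known set scaled by a bound $M$. AK derive optimal fixed-length CIs and advise plotting them against $M$. Suppose that one set of moments gives a narrower plot than another. Is it also better for choosing a policy, for estimating several counterfactuals jointly, or for adapting to an unknown $M$? The plot describes only linear estimators of scalar targets, while optimal rules in these problems are generally nonlinear and unknown.

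We give three results. First, one model is better than another in all decision problems if and only if the second set of moments can be generated by taking linear combinations of the first and adding noise (Theorem 2.1). This holds for any convex centrosymmetric bounds.

Second, under ellipsoidal bounds, narrower plots guarantee that such linear combinations exist (Theorem 3.1). It follows that a reader needs only the GMM estimates traced out in the sensitivity analysis. A logarithmic number of them is nearly enough, however many moments there are (Corollary 3.1).

Third, this fails for every other shape, and we find the order of the failure for all $\ell_p$ bounds (Theorem 4.1). AK recommend $p=2$ or $p=\infty$ and obtain similar CIs from both in their application. For comparing models, the two choices differ sharply. The correction factor is $1$ between two $\ell_2$ models, exactly $\sqrt d$ from an $\ell_\infty$ model to an $\ell_2$ model, and of order $d$ between two $\ell_\infty$ models.

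The paper draws on two literatures. The first compares experiments, following Blackwell (1953); see Torgersen (1991), whose local comparisons underlie our use of weak signals. Gensbittel, Renou and Tomala (2015) and Wang (2024) extend Blackwell's order to experiments given by sets of distributions. Our results concern when such an order can be read from CI lengths. The link between CI lengths and two-point tests is due to Donoho (1994).

The second literature is interpolation theory. A sensitivity plot turns out to encode a $K$-functional, and our question becomes a version of the Calderón problem. For a scalar parameter, the matrix statement in Theorem 3.1 is the finite-dimensional case of a theorem of Ameur (2003), whose construction uses polynomial factorization. We give a short separation argument that also covers vector parameters, where a single matrix must work for all targets at once. Constants of order $d$ for general pairs of norms appear in Brudnyi and Shteinberg (1997); see also Ameur and Cwikel (2005). From this literature we borrow geometric weights for lower bounds, John's ellipsoid for upper bounds, and the telescoping sum in Proposition 4.1. To our knowledge, Theorem 2.1, the vector case of Theorem 3.1, the characterization of ellipsoids, and the rates for all pairs $(p_1,p_2)$ with Gaussian noise are new.

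Section 2 defines the two comparisons. Section 3 treats ellipsoids, and Section 4 treats other shapes. Proofs are in the appendices.

## 2 Two ways to compare models

### 2.1 Limiting experiment

All results are stated for the limiting experiment of AK,
$$
Y=\Gamma\theta+c+\Sigma^{1/2}\varepsilon,\qquad c\in M\mathcal C,\qquad \varepsilon\sim\mathcal N(0,I), \tag{1}
$$
where we have absorbed a sign into $\Gamma$. A *model* is a triple $\mathcal E=(\Gamma,\Sigma,\mathcal C)$. The matrix $\Gamma$ has full column rank, $\Sigma$ is positive definite, and $\mathcal C$ is compact, convex and centrosymmetric. The set $\mathcal C$ may have empty interior, so some moments may be known to be valid. Models being compared share the parameter $\theta\in\mathbb R^{d_\theta}$, but can have different numbers of moments.

We write $\succeq$ for the positive semidefinite order, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the corresponding operator norm, and $\mathbb B_p$ for the unit $\ell_p$ ball.

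### 2.2 Sensitivity plots

Consider a target $H\theta$, where $H$ is a nonzero row vector. An estimator $k'Y$ with $k'\Gamma=H$ has worst-case bias $Mb(k)$ and standard error $s(k)$, where
$$
b(k)=\max_{c\in\mathcal C}k'c,\qquad s(k)=\sqrt{k'\Sigma k}.
$$
Fix $\alpha\in(0,1/2)$, and let $\operatorname{cv}(t)$ be the $1-\alpha$ quantile of $|\mathcal N(t,1)|$. The half-length of AK's optimal CI is
$$
\chi(H,M)=\min_{k'\Gamma=H}s(k)\operatorname{cv}\big(Mb(k)/s(k)\big).
$$
We say that $\mathcal E_1$ has *narrower plots* than $\mathcal E_2$ if $\chi_1(H,M)\le\chi_2(H,M)$ for all $H$ and all $M>0$. Define also
$$
\Delta(\theta,M)=\min_{c\in M\mathcal C}|\Sigma^{-1/2}(\Gamma\theta+c)|.
$$

**Lemma 2.1.** *The following are equivalent.*

*(a) $\mathcal E_1$ has narrower plots than $\mathcal E_2$.*

*(b) For every $k_2$ there is $k_1$ with $k_1'\Gamma_1=k_2'\Gamma_2$, $b_1(k_1)\le b_2(k_2)$ and $s_1(k_1)\le s_2(k_2)$.*

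*(c) For all $H$ and $M>0$, $\min_{k'\Gamma=H}\{Mb(k)+s(k)\}$ is no larger in $\mathcal E_1$ than in $\mathcal E_2$.*

*(d) $\Delta_1(\cdot,M)\ge\Delta_2(\cdot,M)$ for some $M>0$, or equivalently for all $M>0$.*

Thus the comparison does not depend on $\alpha$. Part (d) shows that it is a comparison of two-point tests. In deciding between equally likely values $\theta$ and $-\theta$, the smallest worst-case error probability is $\Phi(-\Delta(\theta,M))$. It is attained by the likelihood ratio test between the two closest feasible means, which are least favorable by convexity.

### 2.3 Informativeness

A decision problem consists of a measurable action space and a loss $\mathcal L(a,\theta,M)\ge0$ that is measurable in $a$. A possibly randomized rule $\hat a$ has worst-case risk
$$
R_{\mathcal E}(\hat a;\theta,M)=\sup_{c\in M\mathcal C}E_{\theta,c}\,\mathcal L(\hat a,\theta,M).
$$
We call $\mathcal E_1$ *at least as informative* as $\mathcal E_2$, written $\mathcal E_1\trianglerighteq\mathcal E_2$, if for every decision problem and every rule in $\mathcal E_2$, some rule in $\mathcal E_1$ has weakly smaller worst-case risk at every $(\theta,M)$.

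**Theorem 2.1.** *The following are equivalent.*

*(a) $\mathcal E_1\trianglerighteq\mathcal E_2$.*

*(b) For every $M>0$, every finitely supported prior $\pi$ and every vector-valued function $\psi$, the value $\inf_{\hat a}\int R(\hat a;\theta,M)\,d\pi(\theta)$ under the loss $|a-\psi(\theta)|^2$ is no larger in $\mathcal E_1$ than in $\mathcal E_2$.*

*(c) There is a matrix $T$ with*
$$
T\Gamma_1=\Gamma_2,\qquad T\Sigma_1T'\preceq\Sigma_2,\qquad T\mathcal C_1\subseteq\mathcal C_2. \tag{2}
$$

Under (2), add independent $\mathcal N(0,\Sigma_2-T\Sigma_1T')$ noise to $TY_1$. The result is distributed as data from $\mathcal E_2$ with the same $\theta$ and the same $M$. This construction does not depend on the loss. It therefore also covers constrained problems, such as minimizing the worst-case expected length of a CI subject to coverage.

**Remark 2.1 (Nuisance parameters).** Suppose the loss depends only on $H_0\theta$, where $H_0$ has full row rank, and the worst case is also taken over the rest of $\theta$. Normalize $\Sigma=I$ and project $Y$ off the subspace $\Gamma\ker H_0$. This gives a model of the form (1) for $H_0\theta$, with the same CIs, and it maps ellipsoids to ellipsoids. Nothing is lost. The discarded component is independent of the rest, and for each $(H_0\theta,c)$ some value of the nuisance parameter makes its mean zero. Replacing it with simulated noise therefore cannot raise the worst-case risk. In particular, our results compare different structural models for a single common target.

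## 3 Ellipsoidal bounds

Let $\mathcal C=B\mathbb B_2$ for an arbitrary matrix $B$, and put $\Omega=BB'$. AK show that the optimal estimators are GMM estimators with weighting matrices $W_\lambda=(\Sigma+\lambda\Omega)^{-1}$. Let $F(\lambda)=\Gamma'W_\lambda\Gamma$, so that $F(0)$ is the usual information matrix.

### 3.1 The plots determine the ranking

**Theorem 3.1.** *If $\mathcal C_i=B_i\mathbb B_2$ for $i=1,2$, the following are equivalent.*

*(a) $\mathcal E_1$ has narrower plots than $\mathcal E_2$.*

*(b) $F_1(\lambda)\succeq F_2(\lambda)$ for all $\lambda\ge0$.*

*(c) $\mathcal E_1\trianglerighteq\mathcal E_2$.*

Two such models with equally wide plots can simulate each other. They therefore have exactly the same minimax risk among nonlinear estimators, the same minimax regret in policy choice, and the same cost of adapting to $M$ in the sense of Armstrong, Kline and Sun (2025). By Lemma 2.1(d), winning all two-point tests at one value of $M$ is enough to win every decision problem at every value.

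**Example 3.1.** Each of two studies reports three independent estimates of a scalar $\theta$, with unit variances. Their bounds are $\Omega_1=\operatorname{diag}(0,3,3)$ and $\Omega_2=\operatorname{diag}(1,1,4)$. No matching of the estimates ranks the studies. With $x=1/\lambda$, however, $F_i=xP_i'(x)/P_i(x)$, where $P_1(x)=x(x+3)^2$ and $P_2(x)=(x+1)^2(x+4)=P_1(x)+4$. Hence $F_1\ge F_2$, and the first study is at least as good for every decision. A solution of (2) is
$$
T=\frac16\begin{pmatrix}4&1&1\\4&1&1\\-2&4&4\end{pmatrix}.
$$

### 3.2 What to report

Suppose the researcher reports only $V'Y$, where $V$ and $V'\Gamma$ have full column rank. The reader then faces the model $\mathcal E_V=(V'\Gamma,V'\Sigma V,V'\mathcal C)$. Let $S_\lambda=\Gamma'W_\lambda Y$. For finite $\lambda$, this statistic is equivalent to the GMM estimate $F(\lambda)^{-1}S_\lambda$. Its limit $S_\infty$ uses only the valid moments, and is zero if there are none.

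**Corollary 3.1.** *Let $\mathcal C=B\mathbb B_2$.*

*(i) $\mathcal E_V\trianglerighteq\mathcal E$ if and only if $V'Y$ determines the path $(S_\lambda)_{\lambda\ge0}$.*

*(ii) Suppose the nonzero eigenvalues of $\Sigma^{-1}\Omega$ lie in $[x_0,\kappa x_0]$, with $x_0>0$ and $\kappa>1$. Let $r$ be an integer with*
$$
\epsilon=16\exp\{-2\pi^2r/\log(16\kappa)\}<1.
$$
*There are $\lambda_1,\dots,\lambda_r$, depending only on $(x_0,\kappa,r)$, such that the report $(S_{\lambda_1},\dots,S_{\lambda_r},S_\infty)$ is at least as informative as $(\sqrt{1-\epsilon}\,\Gamma,\Sigma,\mathcal C)$.*

For example, $\kappa=10^4$ and $r=5$ give $\epsilon<0.005$. The approximation argument in (ii) is familiar from rational Krylov methods (Druskin, Knizhnerman and Zaslavsky, 2009). Theorem 3.1 turns it into a guarantee for all decision problems.

## 4 Other bounds

### 4.1 The gap between the two comparisons

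Fix centrosymmetric convex bodies $\mathcal K_1,\mathcal K_2\subset\mathbb R^d$. Following AK, consider models $\mathcal E_i=(\Gamma_i,\Sigma_i,B_i\mathcal K_i)$, so that $d$ counts the sources of misspecification. Let $\rho(\mathcal K_1,\mathcal K_2)$ be the infimum of the numbers $t$ such that, for all such pairs of models,
$$
\mathcal E_1\text{ has narrower plots than }\mathcal E_2\quad\Longrightarrow\quad\mathcal E_1\trianglerighteq(\Gamma_2,\Sigma_2,tB_2\mathcal K_2). \tag{3}
$$

**Theorem 4.1.**

*(i) We have $1\le\rho(\mathcal K_1,\mathcal K_2)\le d$. Moreover, $\rho(\mathcal K_1,\mathcal K_2)=1$ if and only if both bodies are ellipsoids.*

*(ii) Let $p_1,p_2\in[1,\infty]$ and $\gamma=|1/2-1/p_1|+|1/2-1/p_2|$. For an absolute constant $c_0>0$,*
$$
c_0d^{\gamma}\le\rho(\mathbb B_{p_1},\mathbb B_{p_2})\le d^{\gamma}.
$$
*The upper bound is an equality if $p_1\ge2\ge p_2$.*

*(iii) These statements continue to hold if we restrict attention to models with scalar $\theta$ and $d$ moments, and replace $\Sigma_2$ on the right of (3) by $\nu\Sigma_2$ for any fixed $\nu\ge1$.*

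### 4.2 Discussion

Part (i) applies even when $\mathcal K_1=\mathcal K_2$, so using a common norm for both models does not remove the gap. Part (iii) says that giving the first model any fixed multiple of the sample size does not remove it either.

To see what the plot misses, take $d$ independent estimates of $\theta$, each much noisier and much less biased than the one before. A two-point test uses essentially one or two of them. It hardly matters whether all the biases can reach their bounds together, as under $\ell_\infty$, or must share a budget, as under $\ell_2$. Now let the target be a vector of digits of $\theta$, one at the scale of each bias. Under $\ell_\infty$, nature can cancel every digit in the corresponding estimate at once. Under $\ell_2$, it needs a bound $\sqrt d$ times as large to do so.

These examples use a wide range of standard errors. For a scalar target, a large gap that survives an increase in sample size requires this. Let $\underline s$ be the smallest standard error among estimators with $k'\Gamma_2=1$. Let $\overline s$ be the smallest standard error among those that also minimize $b_2(k)$.

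**Proposition 4.1.** *Let $\theta$ be scalar and $N=\max\{1,\lceil\log_2(\overline s/\underline s)\rceil\}$. For any $\mathcal C_1$ and $\mathcal C_2$, if $\mathcal E_1$ has narrower plots than $\mathcal E_2$, then $\mathcal E_1\trianglerighteq(\Gamma_2,9N^2\Sigma_2,2N\mathcal C_2)$.*

We note two limits of the analysis. Our order takes the worst case over $c\in M\mathcal C$, so it does not address performance at a particular nonzero $c$, such as the power of a specification test. Also, the problems that separate the models in Theorem 2.1 have weak signals. For non-ellipsoidal sets, we do not know whether dominance at a single $M$ already implies (2).

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.1

Implicit differentiation of $\Phi(\operatorname{cv}(t)-t)-\Phi(-\operatorname{cv}(t)-t)=1-\alpha$ gives
$$
\operatorname{cv}'(t)=\tanh(t\operatorname{cv}(t)).
$$
Thus $\operatorname{cv}$ is increasing and convex on $[0,\infty)$, with slope tending to one. Since $\operatorname{cv}(t)>t$, we have $0<\operatorname{cv}(t)-t\operatorname{cv}'(t)\le\operatorname{cv}(0)$. The function $\ell_M(b,s)=s\operatorname{cv}(Mb/s)$ is therefore convex and nondecreasing in both arguments. Hence (b) implies (a) and (c).

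Suppose (b) fails at $k_2$, and let $H=k_2'\Gamma_2$, which is nonzero. The set
$$
U=\{(b,s):b\ge b_1(k),\ s\ge s_1(k)\text{ for some }k\text{ with }k'\Gamma_1=H\}
$$
is closed and convex. It excludes a point $(b_0,s_0)$ with $b_0>b_2(k_2)$ and $s_0=s_2(k_2)$. By strict separation,
$$
\inf_{(b,s)\in U}\{u(b-b_0)+v(s-s_0)\}>0
$$
for some $u,v\ge0$. As $U$ lies in the nonnegative quadrant, we can perturb to make $u,v>0$. Thus (c) fails at $M=u/v$.

With $t=Mb_0/s_0$, the ratio of the partial derivatives of $\ell_M$ at $(b_0,s_0)$ is
$$
\frac{s_0}{b_0}\cdot\frac{t\operatorname{cv}'(t)}{\operatorname{cv}(t)-t\operatorname{cv}'(t)}.
$$
This takes every positive value as $M$ varies. Choose $M$ so that it equals $u/v$. Convexity gives $\chi_1(H,M)>\ell_M(b_0,s_0)\ge\chi_2(H,M)$, so (a) fails.

Finally, for $M,\delta>0$, the set $M\mathcal C+\delta\Sigma^{1/2}\mathbb B_2$ is the unit ball of a norm whose dual norm is $Mb+\delta s$. Applying the Hahn–Banach theorem to the functional $\Gamma\theta\mapsto H\theta$ gives
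$$
\min_{k'\Gamma=H}\{Mb(k)+\delta s(k)\}=\max\{H\theta:\Delta(\theta,M)\le\delta\}. \tag{4}
$$
So (c) compares the support functions of the compact convex sets $\{\theta:\Delta_i(\theta,M)\le\delta\}$, and is equivalent to $\Delta_1\ge\Delta_2$ for all $M$. One value of $M$ suffices because $\Delta(t\theta,tM)=t\Delta(\theta,M)$ for $t>0$. ∎

### A.2 Proof of Theorem 2.1

The simulation described after the theorem shows that (c) implies (a), and (a) clearly implies (b). Assume (b), and normalize $\Sigma_i=I$.

Take $(\theta_j,c_j)\in\mathbb R^{d_\theta}\times\mathcal C_1$, $j=1,\dots,N$, such that the $2N$ points $\pm\theta_j$ are distinct. Let $X$ have columns $m_j=\Gamma_1\theta_j+c_j$. Let $\mathcal Z$ be the compact convex set of matrices whose $j$th column lies in $\Gamma_2\theta_j+\mathcal C_2$ for each $j$.

Fix an $N\times N$ matrix $\Psi$ with columns $\psi_j$. Put $G_1=\Psi X'/N$, and let $G_2$ minimize the Frobenius norm over $\{\Psi Z'/N:Z\in\mathcal Z\}$. Consider the uniform prior on the points $\pm M\theta_j$, with target $\psi(\pm M\theta_j)=\pm\psi_j$. Let $v_i(M)$ be the value of this problem in $\mathcal E_i$, and put $v_0=\|\Psi\|_F^2/N$. We let $M\to0$.

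In $\mathcal E_1$, nature may choose $c=\pm Mc_j$ when $\theta=\pm M\theta_j$. The posterior mean of the target is then
$$
\mu(y)=\frac{\sum_j\psi_j\,e^{-M^2|m_j|^2/2}\sinh(Mm_j'y)}{\sum_je^{-M^2|m_j|^2/2}\cosh(Mm_j'y)}.
$$
We have $\mu(\pm Mm_j+\varepsilon)/M\to G_1\varepsilon$. Also, $|\mu(y)|/M$ is at most a constant times $|y|$, because $|\sinh x|\le|x|\cosh x$. By dominated convergence,
$$
v_1(M)\ge v_0-E|\mu(Y)|^2=v_0-M^2\|G_1\|_F^2+o(M^2).
$$

In $\mathcal E_2$, use the rule $MG_2Y$. At $\theta=\pm M\theta_j$, the mean of $Y$ is $\pm Mz$ for some $z\in\Gamma_2\theta_j+\mathcal C_2$, and the risk is $|\psi_j-M^2G_2z|^2+M^2\|G_2\|_F^2$. Since $G_2$ is the point of smallest norm in a convex set, $\langle G_2,\Psi Z'/N\rangle\ge\|G_2\|_F^2$ for every $Z\in\mathcal Z$. Therefore
$$
v_2(M)\le v_0-M^2\|G_2\|_F^2+O(M^4).
$$

It follows from (b) that $\|G_2\|_F\le\|G_1\|_F$. Writing $P=\Psi'\Psi$, we obtain
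$$
\min_{Z\in\mathcal Z}\operatorname{tr}\big(P(Z'Z-X'X)\big)\le0\qquad\text{for every }P\succeq0.
$$
The objective is convex in $Z$ and linear in $P$. The minimax theorem on $\mathcal Z\times\{P\succeq0:\operatorname{tr}P=1\}$ gives a single $Z\in\mathcal Z$ with $Z'Z\preceq X'X$. The map $Xa\mapsto Za$ is thus well defined, and it extends to a matrix $T$ with $\|T\|\le1$. This matrix satisfies
$$
T(\Gamma_1\theta+c)-\Gamma_2\theta\in\mathcal C_2 \tag{5}
$$
at each of the $N$ chosen pairs.

Now take a dense sequence of pairs in $\mathbb R^{d_\theta}\times\mathcal C_1$ with all the points $\pm\theta_j$ distinct. Apply the argument to the first $N$ pairs, and let $T$ be a limit point of the resulting matrices. By continuity, (5) holds for all $(\theta,c)$. Setting $c=0$ gives $T\Gamma_1=\Gamma_2$, because $\mathcal C_2$ is bounded. Setting $\theta=0$ gives $T\mathcal C_1\subseteq\mathcal C_2$. ∎

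## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.1

If (c) holds, take $T$ from Theorem 2.1. Then $k_1=T'k_2$ verifies Lemma 2.1(b), which gives (a). Next, $b(k)^2=k'\Omega k$, and the Gauss–Markov theorem gives
$$
\min_{k'\Gamma=H}k'(\Sigma+\lambda\Omega)k=HF(\lambda)^{-1}H'. \tag{6}
$$
So (a) implies (b), by Lemma 2.1(b).

Assume (b), and consider the set of pairs of symmetric matrices
$$
\mathcal S=\{(S,O):S\succeq T\Sigma_1T',\ O\succeq T\Omega_1T'\text{ for some }T\text{ with }T\Gamma_1=\Gamma_2\}.
$$
It is nonempty and convex. It is closed because $\Sigma_1$ is positive definite. Suppose $(\Sigma_2,\Omega_2)\notin\mathcal S$. Then there are symmetric $P$ and $Q$ with
$$
\inf_{(S,O)\in\mathcal S}\operatorname{tr}(PS+QO)>\operatorname{tr}(P\Sigma_2+Q\Omega_2). \tag{7}
$$
Since $\mathcal S$ is closed under adding positive semidefinite matrices, $P,Q\succeq0$. Adding a small multiple of $I$ to $P$ preserves (7), so we may take $P$ positive definite.

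Diagonalizing $P^{-1/2}QP^{-1/2}$ gives a basis $(u_j)$ and numbers $\lambda_j\ge0$ with
$$
P=\sum_ju_ju_j',\qquad Q=\sum_j\lambda_ju_ju_j'.
$$
By (b) and (6), there are vectors $k_j$ with $k_j'\Gamma_1=u_j'\Gamma_2$ and
$$
k_j'(\Sigma_1+\lambda_j\Omega_1)k_j\le u_j'(\Sigma_2+\lambda_j\Omega_2)u_j.
$$
Define $T$ by $T'u_j=k_j$. Then $T\Gamma_1=\Gamma_2$. Summing the last display over $j$ shows that $(T\Sigma_1T',T\Omega_1T')$ violates (7).

Hence $(\Sigma_2,\Omega_2)\in\mathcal S$. Comparing support functions shows that $T\Omega_1T'\preceq\Omega_2$ is equivalent to $T\mathcal C_1\subseteq\mathcal C_2$. Thus (2) holds, and (c) follows. ∎

### B.2 Proof of Corollary 3.1

Normalize $\Sigma=I$. Let $\mathcal V$ be the column space of $V$, let $F_V$ be the function $F$ of the model $\mathcal E_V$, and put $g=\Gamma\theta$. Minimizing a quadratic gives
$$
\theta'\big(F(\lambda)-F_V(\lambda)\big)\theta=\min_{v\in\mathcal V}(W_\lambda g-v)'W_\lambda^{-1}(W_\lambda g-v). \tag{8}
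$$
This vanishes for all $\theta$ and $\lambda$ exactly when $\mathcal V$ contains the columns of every $W_\lambda\Gamma$. Part (i) follows from Theorem 3.1.

For (ii), we use Zolotarev's rational functions. For $\beta>1$ there are distinct $y_1,\dots,y_r\in(1,\beta)$ such that $f(y)=\prod_j(y-y_j)/(y+y_j)$ satisfies
$$
\frac{\max_{[1,\beta]}|f|}{\min_{[-\beta,-1]}|f|}\le4\exp\{-\pi^2r/\log(4\beta)\}.
$$
See Akhiezer (1990) for the extremal function, and Beckermann and Townsend (2017, Corollary 3.2 and the display following it) for the bound.

Choose $\beta$ with $(1+\beta)^2/(4\beta)=\kappa$, so that $\beta\le4\kappa$. By equality of cross-ratios, a Möbius map carries $[-\infty,0]$ and $[x_0,\kappa x_0]$ onto $[-\beta,-1]$ and $[1,\beta]$. Composing it with $f$ gives a rational function $\tilde f$ of degree $r$ with simple poles $-1/\lambda_j\in(-\infty,0)$.

For $\lambda>0$ different from every $\lambda_j$, put $q(x)=\tilde f(x)/\tilde f(-1/\lambda)$. Then $q^2\le\epsilon$ on $[x_0,\kappa x_0]$. Since $q(-1/\lambda)=1$, partial fractions show that $(1-q(x))/(1+\lambda x)$ is a linear combination of the functions $1/(1+\lambda_jx)$.

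Let $\Pi=\lim_{\lambda\to\infty}W_\lambda$, the projection onto $\ker\Omega$. For the stated report, $\mathcal V$ therefore contains
$$
v=W_\lambda(I-q(\Omega))g+q(0)\Pi g.
$$
Since $W_\lambda g-v=W_\lambda q(\Omega)(I-\Pi)g$, the right side of (8) is at most $\epsilon\,\theta'F(\lambda)\theta$. By continuity, $F_V(\lambda)\succeq(1-\epsilon)F(\lambda)$ for every $\lambda\ge0$. Theorem 3.1 completes the proof. ∎

## Appendix C: Proofs for Section 4

### C.1 Reduction to triangular matrices

For a centrosymmetric convex body $\mathcal K\subset\mathbb R^d$, let $h_{\mathcal K}$ be its support function, and define
$$
\begin{aligned}
w_j(\mathcal K)&=\max\{x_j:x\in\mathcal K,\ x_l=0\text{ for }l<j\}\\
&=\min\{h_{\mathcal K}(v):v_j=1,\ v_l=0\text{ for }l>j\}.
\end{aligned} \tag{9}
$$
The second equality is the Hahn–Banach theorem. For $\eta\in(0,1)$, let $D=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d)$, and let $\iota$ be the vector of ones.

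**Lemma C.1.** *In the model $(\iota,D^{-2},D\mathcal K)$, as $\eta\to0$,*
$$
\min_{k'\iota=1}\{Mb(k)+s(k)\}=(1+O(\sqrt\eta))\min_jA_j,\qquad A_j=Mw_j(\mathcal K)\eta^j+\eta^{-j},
$$
*uniformly over $M>0$.*

*Proof.* Constants depend only on $\mathcal K$. Here $b(k)=h_{\mathcal K}(Dk)$ and $s(k)=|D^{-1}k|$.

For the upper bound, let $v$ attain the minimum in (9), and take $k=\eta^jD^{-1}v$. Then $k'\iota=1+O(\eta)$, $b(k)=w_j\eta^j$ and $s(k)=\eta^{-j}(1+O(\eta))$. Dividing $k$ by $k'\iota$ gives the bound.

For the lower bound, fix $k$ with $k'\iota=1$, and write $b=b(k)$ and $s=s(k)$. Evaluating $k'Dx$ at the maximizer in (9) gives $b\ge\eta^j(w_j|k_j|-O(\eta)\|k\|_1)$. Also $s\ge\eta^{-j}|k_j|$. Summing the resulting bounds on $|k_j|$ and using $\|k\|_1\ge1$, we get
$$
1-O(\eta)\le\sum_j\min\{b/(w_j\eta^j),\ s\eta^j\}.
$$
For small $\eta$, there is $J\in\{0,\dots,d\}$ such that the first term attains the minimum for $j\le J$ and the second for $j>J$. Put $u=b/(w_J\eta^J)$ and $z=s\eta^{J+1}$, with $u=0$ if $J=0$ and $z=0$ if $J=d$. The remaining terms decay geometrically, so $u+z\ge1-O(\eta)$.

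Whenever the indices are in range,
$$
uA_J=Mb+u\eta^{-J}\le Mb+s,\qquad zA_{J+1}=Mzw_{J+1}\eta^{J+1}+s\le Mb+s.
$$
This proves the bound if $\min(u,z)\le\sqrt\eta\max(u,z)$. Otherwise, $u\eta^{-J}\le\sqrt\eta\,s$ and $zw_{J+1}\eta^{J+1}\le\sqrt\eta\,(w_{J+1}/w_J)b$. Then $uA_J+zA_{J+1}\le(1+O(\sqrt\eta))(Mb+s)$, and the bound follows again. ∎

Say that a pair of bodies $(\mathcal K_1,\mathcal K_2)$ *admits* $t$ if some lower triangular matrix $L$ satisfies
$$
L_{jj}=w_j(\mathcal K_2)/w_j(\mathcal K_1)\ \text{ for all }j,\qquad L\mathcal K_1\subseteq t\mathcal K_2. \tag{10}
$$
Let $\tau(\mathcal K_1,\mathcal K_2)$ be the infimum of the numbers $t$ admitted by $(G_1\mathcal K_1,G_2\mathcal K_2)$ for all invertible $G_1,G_2$. By compactness, every such pair admits $\tau$ itself when $\tau$ is finite. Comparing first coordinates in (10) gives $\tau\ge1$.

**Lemma C.2.** *We have $\rho\ge\tau$. This also holds when $\rho$ is modified as in Theorem 4.1(iii).*

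*Proof.* The modified $\rho$ is no larger than the original one, and it is unchanged by invertible linear maps of either body. It therefore suffices to show that $(\mathcal K_1,\mathcal K_2)$ admits any $t$ for which the modified implication (3) holds. Rescaling the coordinates of $\mathcal K_1$, we may assume $w_j(\mathcal K_1)=w_j(\mathcal K_2)$ for all $j$. Consider
$$
\mathcal E_1=(\iota,D^{-2},D\mathcal K_1),\qquad\mathcal E_2=((1-\eta^{1/3})\iota,D^{-2},D\mathcal K_2).
$$
By Lemmas C.1 and 2.1(c), $\mathcal E_1$ has narrower plots for small $\eta$. Theorem 2.1 then gives a matrix $T$, depending on $\eta$, with
$$
T\iota=(1-\eta^{1/3})\iota,\qquad\|DTD^{-1}\|\le\sqrt\nu,\qquad D^{-1}TD\,\mathcal K_1\subseteq t\mathcal K_2.
$$
Both $DTD^{-1}$ and $D^{-1}TD$ stay bounded, so $T_{jl}=O(\eta^{|j-l|})$. The first condition now gives $T_{jj}\to1$. For $l>j$, we have $(D^{-1}TD)_{jl}=O(\eta^{2(l-j)})$. Any limit point of $D^{-1}TD$ as $\eta\to0$ therefore satisfies (10). ∎

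### C.2 Proof of Theorem 4.1

We bound $\rho$ from above and $\tau$ from below. By Lemma C.2, this also proves (iii).

**Upper bounds.** Take centered ellipsoids $E_i$ with $E_i\subseteq\mathcal K_i\subseteq e_iE_i$. If $\mathcal E_1$ has narrower plots than $\mathcal E_2$, then $(\Gamma_1,\Sigma_1,B_1E_1)$ has narrower plots than $(\Gamma_2,\Sigma_2,e_2B_2E_2)$. Theorems 3.1 and 2.1 give a matrix $T$ satisfying (2) for the latter pair. Then $TB_1\mathcal K_1\subseteq e_1e_2B_2\mathcal K_2$, so $\rho\le e_1e_2$.

We can take $e_i=1$ for an ellipsoid, $e_i=\sqrt d$ for any centrosymmetric body (John, 1948), and $e_i=d^{|1/2-1/p_i|}$ for $\mathbb B_{p_i}$ by Hölder's inequality.

**Only ellipsoids have $\tau=1$.** Suppose $\tau(\mathcal K_1,\mathcal K_2)=1$. Replace $\mathcal K_1$ by a linear image of largest volume contained in $\mathcal K_2$. If the two bodies differ, so do their support functions, and we can rotate both so that $w_1(\mathcal K_1)<w_1(\mathcal K_2)$. By inclusion, $w_j(\mathcal K_1)\le w_j(\mathcal K_2)$ for all $j$. Then (10) gives $L\mathcal K_1\subseteq\mathcal K_2$ with $\det L>1$, contradicting maximality. So both bodies are linear images of one body $\mathcal K$.

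Choose $\mathcal K$ so that the uniform distribution on it has identity covariance, and let $U$ be orthogonal. Applying (10) in both directions gives $L\mathcal K\subseteq U\mathcal K$ and $\tilde LU\mathcal K\subseteq\mathcal K$, with $\det L\det\tilde L=1$. Comparing volumes, both determinants are at most one. Both therefore equal one, and $L\mathcal K=U\mathcal K$.

Comparing covariances now gives $LL'=I$. A triangular orthogonal matrix with positive diagonal is the identity. Thus $U\mathcal K=\mathcal K$ for every $U$, so $\mathcal K$ is a ball. This proves (i).

**Lower bounds in (ii).** Write $t=\tau(\mathbb B_{p_1},\mathbb B_{p_2})$, and let $p^*$ be the exponent conjugate to $p$. If $U$ is orthogonal with columns $u_j$, then
$$
w_j(U'\mathbb B_p)=\max\{u_j'y:\|y\|_p\le1,\ y\perp u_1,\dots,u_{j-1}\}. \tag{11}
$$

*Case 1: $p_1\ge2\ge p_2$.* Apply (10) to $(\mathbb B_{p_1},\mathbb B_{p_2})$. Then $L$ has unit diagonal. For a vector $\xi$ of independent random signs,
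$$
d=E\,\xi'L\xi\le t\,d^{1/p_2^*}d^{1/p_1}.
$$
Hence $t\ge d^{1/p_2-1/p_1}=d^\gamma$.

*Case 2: $p_1\le2\le p_2$.* Let $U_{ij}=d^{-1/2}\{\cos(2\pi ij/d)+\sin(2\pi ij/d)\}$. This matrix is orthogonal, and $\|u_j\|_p\le\sqrt2\,d^{1/p-1/2}$ for all $p$. Apply (10) to $(U'\mathbb B_{p_1},U'\mathbb B_{p_2})$. By (11),
$$
L_{jj}\ge\frac1{\|u_j\|_{p_2}\|u_j\|_{p_1^*}}\ge\frac12d^{1/p_1-1/p_2}=\frac12d^\gamma.
$$
The matrix $ULU'$ maps $\mathbb B_{p_1}$ into $t\mathbb B_{p_2}$, so its entries are at most $t$ in absolute value. Hence $td\ge\operatorname{tr}L$, and $t\ge d^\gamma/2$.

*Case 3: $p_1,p_2\ge2$.* By Kashin (1977), there is an absolute constant $c_1>0$ such that $\mathbb R^d$ has a subspace $\mathcal V$ of dimension $m=\lceil d/2\rceil$ on which $\|x\|_1\ge c_1\sqrt d\,|x|$.

Let $u_1,\dots,u_{d-m}$ be an orthonormal basis of $\mathcal V^\perp$. For $j>d-m$, proceed inductively. Put $\mathcal V_j=\{u_1,\dots,u_{j-1}\}^\perp\subseteq\mathcal V$, take an extreme point $x^{(j)}$ of $\mathcal V_j\cap\mathbb B_\infty$, and set $u_j=x^{(j)}/|x^{(j)}|$.

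At least $\dim\mathcal V_j=d-j+1$ coordinates of $x^{(j)}$ have absolute value one. Otherwise, a nonzero vector in $\mathcal V_j$ would vanish on all such coordinates, and $x^{(j)}$ would not be extreme. Apply (10) to $(\mathbb B_{p_1},U'\mathbb B_{p_2})$. By (11),
$$
L_{jj}\ge|x^{(j)}|/\|x^{(j)}\|_{p_2}\ge d^{-1/p_2}\sqrt{d-j+1},\qquad j>d-m.
$$
For these $j$, the $j$th column of $UL$ lies in $\mathcal V$ and has Euclidean norm at least $L_{jj}$. Also, $UL$ maps $\mathbb B_{p_1}$ into $t\mathbb B_\infty$, so each of its rows has $\ell_1$ norm at most $td^{1/p_1}$. Summing the absolute entries by rows and by columns gives
$$
t\,d^{1+1/p_1}\ge c_1d^{1/2-1/p_2}\sum_{i=1}^m\sqrt i\ge\frac{c_1}{3\sqrt2}\,d^{2-1/p_2}.
$$
Thus $t\ge c_1d^\gamma/(3\sqrt2)$.

*Case 4: $p_1,p_2\le2$.* Let $R$ reverse the order of the coordinates, and put $\widetilde{\mathcal K}=R\mathcal K^\circ$, where $\mathcal K^\circ$ is the polar body. By (9), $w_{d+1-j}(\widetilde{\mathcal K})=1/w_j(\mathcal K)$. Thus $L$ satisfies (10) for $(\mathcal K_1,\mathcal K_2)$ exactly when $RL'R$ satisfies it for $(\widetilde{\mathcal K}_2,\widetilde{\mathcal K}_1)$. It follows that $\tau(\mathcal K_1,\mathcal K_2)=\tau(\mathcal K_2^\circ,\mathcal K_1^\circ)$. The bound now follows from Case 3 applied to $(p_2^*,p_1^*)$, which has the same $\gamma$. ∎

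### C.3 Proof of Proposition 4.1

Normalize $\Sigma_i=I$, so that $\underline s=1/|\Gamma_2|$. For $\sigma\ge\underline s$, let
$$
\beta(\sigma)=\min\{b_2(k):k'\Gamma_2=1,\ |k|\le\sigma\}.
$$
This function is convex and nonincreasing, and it first reaches its minimum at $\overline s$. Put $\sigma_j=2^j\underline s$ and $\beta_j=\beta(\sigma_j)$. We claim that for $j=0,\dots,N$ we can write
$$
\Gamma_2=a_j+c_j,\qquad|a_j|\le1/\sigma_j,\qquad\beta_jc_j\in\mathcal C_2,
$$
with $c_0=0$ and $a_N=0$.

This is immediate for $j=0$. For $j=N$, it holds because $b_2(k)\ge\beta_N|k'\Gamma_2|$ for all $k$. For $0<j<N$, we have $\underline s<\sigma_j<\overline s$. A supporting line of $\beta$ at $\sigma_j$ gives $M,\delta>0$ with
$$
1=M\beta_j+\delta\sigma_j=\min_{k'\Gamma_2=1}\{Mb_2(k)+\delta|k|\}.
$$
By (4), $\Gamma_2\in M\mathcal C_2+\delta\mathbb B_2$, which proves the claim.

By Lemma 2.1(b), there are vectors $k_j$ with $k_j'\Gamma_1=1$, $|k_j|\le\sigma_j$ and $b_1(k_j)\le\beta_j$. Set
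$$
T=\sum_{j=1}^N(a_{j-1}-a_j)k_j'=\sum_{j=1}^N(c_j-c_{j-1})k_j'.
$$
The first expression gives $T\Gamma_1=\Gamma_2$ and $\|T\|\le3N$. The second gives $T\mathcal C_1\subseteq2N\mathcal C_2$, since $\beta_j\le\beta_{j-1}$. The result follows from Theorem 2.1. ∎

## References

Akhiezer, N. I. (1990). *Elements of the Theory of Elliptic Functions*. American Mathematical Society.

Ameur, Y. (2003). The Calderón problem for Hilbert couples. *Arkiv för Matematik*, 41. See also the exposition in arXiv:1401.6090, Theorem 2.1.

Ameur, Y. and Cwikel, M. (2005). On the $K$-divisibility constant for some special finite-dimensional Banach couples. arXiv:math/0512234.

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*, 93. arXiv:2305.14265.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12. arXiv:1808.07387.

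Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38. arXiv:1609.09494.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Brudnyi, Y. and Shteinberg, A. (1997). Calderón constants of finite-dimensional couples. *Israel Journal of Mathematics*, 101.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Druskin, V., Knizhnerman, L. and Zaslavsky, M. (2009). Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM Journal on Scientific Computing*, 31.

Gensbittel, F., Renou, L. and Tomala, T. (2015). Comparisons of ambiguous experiments. HEC Paris Research Paper 1074.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2.

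John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wang, Z. (2024). Informativeness orders over ambiguous experiments. *Journal of Economic Theory*, 222.
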